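\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\title{A freezing transition in saturating two-layer networks\\ after one gradient-step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After one large gradient step, the features of a two-layer network are usually analyzed through a model that is Gaussian conditionally on the projection of the input on the learned spike. We ask how far down the spectrum, and down to which ridge, this description is correct. We answer for odd activations that saturate at a Gaussian rate, such as erf, with uniform readout initialization, in the overparametrized proportional regime and for a sufficiently strong spike. We compute the exponent, in the dimension $d$, of the small eigenvalues of the conjugate kernel. For a readout fitted to fresh noisy labels, we also compute the exponent of the test error at every polynomially small or zero ridge. These exponents undergo a freezing transition at an explicit spike strength. Below it, the ratio of the ridgeless test errors of the network and of the Gaussian model tends to one, although both errors diverge and need not concentrate. Above it, the Gaussian model is wrong by a power of $d$, and a single neuron carries a fraction $d^{-o(1)}$ of the norm of the interpolating readout. All results are proved for the trained network itself.
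\end{abstract}

\section{Introduction}

Gaussian equivalence is the main reason why learning curves of non-linear feature maps can be computed exactly. For random features, it allows one to replace the activation by a linear map plus independent noise \cite{goldt,mei,hu}. The principle breaks down once the first layer takes a large gradient step, because the weights acquire a rank-one spike \cite{ba}. It is restored by conditioning on the projection $\kappa$ of the input on that spike \cite{dandi23}. Cui et al.\ \cite{cui} made this \emph{conditional} Gaussian model explicit and used it to predict the test error and the spectrum of the features. Dandi et al.\ \cite{dandi24} proved these predictions for large batches.

Those results concern a fixed ridge and the bulk of the spectrum, where rare values of $\kappa$ play no role. The small eigenvalues, and with them weakly regularized readouts, are a different matter. With a uniform readout initialization, the spike shifts all preactivations by the same amount. A sample with a large $|\kappa|$ therefore saturates the whole layer, and its feature vector is almost constant. The Gaussian model spreads the small remainder evenly over the neurons. In the network, it sits on the few neurons that are least saturated. We determine when this difference changes the spectrum and the test error.

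Let $r$ be the spike strength and $c$ the bulk variance of the weights after the step. We consider erf-like activations, more neurons than samples, noisy labels and $r^2>c+1/4$. The transition occurs at
\[
r_f=\sqrt c+\frac1{4\sqrt c}.
\]
Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \textbf{Small eigenvalues --} We compute the exponent of the $\lceil d^{1-u}\rceil$-th smallest eigenvalue of the conjugate kernel for every $u\in(0,1]$. For $r>r_f$, the Gaussian model gives the wrong exponent for the lowest $d^{1-r_f^2/r^2+o(1)}$ eigenvalues.
\item \textbf{Test error at vanishing ridge --} We compute the exponent of the test error for $\lambda=d^{-\ell}$, $0<\ell\le\infty$. It differs from the Gaussian prediction if and only if $r>r_f$ and $\ell>1+1/(4c)$.
\item \textbf{Equivalence without concentration --} For $r<r_f$, the ridgeless errors of the two models have ratio tending to one. For erf and sigmoidal targets, we identify their common random limit.
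\item \textbf{Localization --} The largest weight of the interpolating readout is polynomially smaller than its Euclidean norm if and only if $r<r_f$. The Gaussian model has no such transition.
\end{itemize}

\section{Setting, Motivation and Related Work}

\paragraph{Setting ---} We use the training protocol of \cite{cui}, with label noise. The network and the data are
\[
f_{W,a}(x)=\frac1{\sqrt p}\sum_{i=1}^pa_i\sigma(w_i^\top x),\qquad y=\sigma_\star(\theta^\top x)+\xi,\qquad x\sim\mathcal N(0,I_d),\quad\|\theta\|=1.
\]
Initially $a^{(0)}=\one/\sqrt p$, and the rows of $W^{(0)}$ are independent and uniform on the unit sphere. A first batch of $n_0$ samples is used for the step
\[
w_i^{(1)}=w_i^{(0)}+\frac{\eta}{pn_0}\sum_{\mu=1}^{n_0}\big(y_\mu-f_{W^{(0)},a^{(0)}}(x_\mu)\big)\,\sigma'(w_i^{(0)\top}x_\mu)\,x_\mu .
\]
The readout is then fitted on $n$ fresh samples, again denoted $(x_\mu,y_\mu)$:
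\begin{equation}\label{eq:ridge}
\hat a=\arg\min_a\ \frac12\sum_{\mu=1}^n\big(y_\mu-f_{W^{(1)},a}(x_\mu)\big)^2+\frac\lambda2\|a\|^2 .
\end{equation}
For $\lambda=0$ we take the minimizer of least norm. The test error
\[
\epsilon_g=\E_x\big(\sigma_\star(\theta^\top x)-f_{W^{(1)},\hat a}(x)\big)^2
\]
is not averaged over the training data. We write $\varphi(x)=\sigma(W^{(1)}x)$ for the features, $\Phi\in\R^{n\times p}$ for the matrix with rows $\varphi_\mu=\varphi(x_\mu)$, and $K=\Phi\Phi^\top/p$ for the conjugate kernel.

\begin{assumption}\label{ass}
The following holds throughout.
\begin{enumerate}
\item[(i)] $\sigma$ is odd, increasing and $C^3$ with bounded derivatives. As $u\to+\infty$, each of $1-\sigma(u)$, $\sigma'(u)$ and $\sigma'''(u)$ equals $\exp(-(1+o(1))u^2)$. The main example is $\sigma=\erf$.
\item[(ii)] $\sigma_\star$ is bounded. The noise $\xi$ is independent of $x$, bounded and symmetric, with variance $\tau^2>0$.
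\item[(iii)] $d\to\infty$ with $n_0=\lfloor\alpha_0d\rfloor$, $n=\lfloor\alpha d\rfloor$, $p=\lfloor\beta d\rfloor$ and $\eta=\tilde\eta d$, for positive constants with $\beta>\alpha$.
\end{enumerate}
\end{assumption}

Below, $Z$ is a standard Gaussian variable and ``w.h.p.'' means with probability tending to one. The notation $X=d^{a+o_\Pp(1)}$ means that $\log X/\log d\to a$ in probability.

\paragraph{Motivation ---} The equivalent features of \cite{cui} form an infinite mixture of Gaussians indexed by $\kappa$. For a saturating activation, the variance of the cluster $\kappa$ vanishes as $|\kappa|\to\infty$. An overparametrized readout with little regularization has to fit the labels in these narrow clusters too, and they can dominate its norm. They are also the clusters for which matching two moments is least justified, since the variance may come from preactivations that no neuron realizes. The question arises in a central example of \cite{ba,cui}: the erf network tuned to represent an erf target exactly lies beyond our transition (Section~\ref{sec:rates}).

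\paragraph{Further related works --} \textbf{One-step feature learning} with smaller steps was analyzed in \cite{ba,moniri}, and a second step is studied in \cite{moniri26}. The closest rigorous work is \cite{dandi24}, which gives a deterministic equivalent for $n_0=\Omega(d^{1+\varepsilon})$ and deduces the bulk spectrum and the error at fixed ridge. It also shows that the bulk of the weights is anisotropic when $n_0\asymp d$. Our proofs allow for this anisotropy.

\textbf{Non-universality --} Wen et al.\ \cite{wen} show that Gaussian equivalence fails for random features in the quadratic scaling with non-quadratic losses, and repair it by conditioning on a few directions. The failure found here occurs for the square loss, in the proportional scaling, and after conditioning on the spike. Gaussian scale mixtures are used as models of heavy-tailed data in \cite{adomaityte}. Ridgeless risks have deterministic limits in the standard proportional models \cite{hastie}, and their large deviations are studied in \cite{zhu}. In our setting the typical fluctuations are as large as the error itself.

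\textbf{Freezing --} The mechanism is that of Derrida's random energy model \cite{derrida}; see \cite{benarous} for sums of random exponentials and \cite{biroli} for an occurrence in kernel density estimation. Our proofs also use the relation between inverse Gram matrices and distances to subspaces \cite{taovu}, and the sequential update of minimum-norm interpolators, as in \cite{liang}.

\section{Main Technical Results}

We first record the properties of the trained weights that we need. We then describe the small eigenvalues, the test error and the interpolator. Each Result below is a theorem, proved in the appendices.

\subsection{The weights after one step and the conditional Gaussian model}

\begin{definition}[Regular spiked weights]\label{def}
A matrix $F=W+r\one v^\top\in\R^{p\times d}$ with $\|v\|=1$ is \emph{regular}, with spike strength $r$, bulk variance $c>0$ and constant $C_0$, if
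\[
\|W\|_\op\le C_0,\quad\sum_i(\|w_i\|^2-c)^2\le C_0,\quad\max_{i,j}|(WW^\top-cI)_{ij}|\le d^{-2/5},\quad\|Wv\|_\infty\le d^{-2/5}.
\]
\end{definition}

The spiked Random Features (sRF) model of \cite{cui} is regular w.h.p. The trained network is regular too, with the parameters computed there. Put $h_1=\E\sigma'(Z)$, $\check h_1^2=\mathrm{Var}\,\sigma'(Z)$, $h_1^\star=\E[Z\sigma_\star(Z)]$ and $h_2^\star=\E y^2$.

\begin{result}[Regularity]\label{res:reg}
For every $\delta>0$ there is $C_0$ such that, for large $d$ and with probability at least $1-\delta$, the matrix $W^{(1)}$ is regular with
\begin{equation}\label{eq:cr}
c=1+\frac{\tilde\eta^2\check h_1^2h_2^\star}{\alpha_0\beta^2},\qquad r=\frac{\tilde\eta h_1}{\beta}\Big(\frac{h_2^\star}{\alpha_0}+h_1^{\star2}\Big)^{1/2}.
\end{equation}
Moreover $v^\top\theta\to h_1^\star/(h_2^\star/\alpha_0+h_1^{\star2})^{1/2}$ in probability.
\end{result}

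Let $\kappa=v^\top x$. The conditional Gaussian model of \cite{cui} replaces $\varphi$ by
\begin{equation}\label{eq:gauss}
\varphi^g(x)=\mu_0(\kappa)\one+\mu_1(\kappa)Wx+\mu_2(\kappa)G,
\end{equation}
where $G\sim\mathcal N(0,I_p)$ is drawn independently for each training and test point, and
\[
\mu_0=\E\sigma(r\kappa+\sqrt cZ),\qquad\mu_1=\E\sigma'(r\kappa+\sqrt cZ),\qquad\mu_2^2=\mathrm{Var}\,\sigma(r\kappa+\sqrt cZ)-c\mu_1^2 .
\]
We build it on the same weights and samples as the network, and mark its quantities by a superscript $g$.

The remaining results hold for $W^{(1)}$, and also for any sequence of regular matrices with fixed $(r,c,C_0)$ in its place. \emph{They all assume a strong spike:}
\begin{equation}\label{eq:strong}
s:=\frac{c+1/4}{r^2}<1 .
\end{equation}
Since $r_f^2>c+1/4$, this range contains both sides of the transition.

\subsection{Small eigenvalues of the conjugate kernel}

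Define
\begin{equation}\label{eq:Lambda}
\Lambda^g(t)=\frac{t^2}{c+1/4},\qquad
\Lambda(t)=\begin{cases}\Lambda^g(t),&0\le t\le r_f,\\ 1+4(t-\sqrt c)^2,&t\ge r_f.\end{cases}
\end{equation}
For $t\ge r_f$ one has $\Lambda(t)-\Lambda^g(t)=(1+4c)(t/r_f-1)^2$. We set $\ell_f=\Lambda(r_f)=1+1/(4c)$.

\begin{result}[Lower tail of the spectrum]\label{res:spec}
Assume \eqref{eq:strong}, and let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $K$. For fixed $u\in(0,1]$ and $j=\lceil d^{1-u}\rceil$,
\[
\nu_j=d^{-\Lambda(r\sqrt u)+o_\Pp(1)},\qquad\nu_j^g=d^{-\Lambda^g(r\sqrt u)+o_\Pp(1)} .
\]
In particular, the smallest eigenvalues of the two models have the same exponent if and only if $r\le r_f$.
\end{result}

\subsection{Test error at vanishing ridge}

For $\ell\in(0,\infty]$, put
\begin{equation}\label{eq:Theta}
\Theta(\ell)=\max_{0\le u\le1}\big[\min\{\Lambda(r\sqrt u),\ell\}-u\big]=
\begin{cases}
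(1-s)\ell,&\ell\le\min\{\ell_f,\Lambda(r)\},\\
\ell-r^{-2}\big(\sqrt c+\tfrac12\sqrt{\ell-1}\big)^2,&\ell_f\le\ell\le\Lambda(r),\\
\Lambda(r)-1,&\ell\ge\Lambda(r).
\end{cases}
\end{equation}
The same maximum with $\Lambda^g$ in place of $\Lambda$ is $\Theta^g(\ell)=(1-s)\min\{\ell,1/s\}$.

\begin{result}[Test error exponents]\label{res:risk}
Assume \eqref{eq:strong} and let $\lambda=d^{-\ell}$ with $\ell\in(0,\infty]$, where $\ell=\infty$ means $\lambda=0$. Then
\[
\epsilon_g=d^{\Theta(\ell)+o_\Pp(1)},\qquad\epsilon_g^g=d^{\Theta^g(\ell)+o_\Pp(1)},
\]
and in each model $\|\hat a\|^2/p$ has the same exponent as the error. If $r>r_f$ and $\ell>\ell_f$, then $\Theta(\ell)>\Theta^g(\ell)$. Otherwise the two exponents are equal.
\end{result}

\subsection{The interpolator on the two sides of the transition}

Below $r_f$, the agreement goes beyond exponents. Let $\kappa_\mu=v^\top x_\mu$ and
\[
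V(\kappa)=\E\big(1-\sigma(r|\kappa|+\sqrt cZ)\big)^2,\qquad M(m)=\frac1p\sum_{\mu=1}^n\frac{(\sgn(\kappa_\mu)y_\mu-m)^2}{V(\kappa_\mu)} .
\]

\begin{result}[Equivalence below the transition]\label{res:equiv}
Assume \eqref{eq:strong}, $r<r_f$ and $\lambda=0$. There is a number $\mathcal C_d$, depending only on the first-layer weights, with $\mathcal C_d$ and $1/\mathcal C_d$ bounded in probability, such that
\[
\epsilon_g=(1+o_\Pp(1))\,\mathcal C_d\min_mM(m),\qquad\epsilon_g^g=(1+o_\Pp(1))\,\mathcal C_d\min_mM(m).
\]
In particular $\epsilon_g/\epsilon_g^g\to1$ in probability.

Suppose further that $\sigma=\erf$, that $\sigma_\star$ is odd with limit $\sigma_\infty$ at $+\infty$, and that $v^\top\theta$ has a positive limit. Define $k_n$ by $\Pp(|Z|>k_n)=1/n$, and let $A_d=\mathcal C_d/(pV(k_n))$, which has order $d^{1/s-1}(\log d)^{1-1/(2s)}$. Then in both models
\begin{equation}\label{eq:law}
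\Big(\frac{\epsilon_g}{A_d},\ \frac{\one^\top\hat a}{\sqrt p}\Big)\ \xrightarrow{\ \mathrm{law}\ }\ \Big(\sum_{j\ge1}\Gamma_j^{-1/s}(\xi_j-\bar\xi)^2,\ \sigma_\infty+\bar\xi\Big),\qquad\bar\xi=\frac{\sum_j\Gamma_j^{-1/s}\xi_j}{\sum_j\Gamma_j^{-1/s}} .
\end{equation}
Here $(\Gamma_j)$ is a unit-rate Poisson process on $(0,\infty)$, and the $\xi_j$ are independent copies of $\xi$, independent of it.
\end{result}

\begin{result}[Localization]\label{res:loc}
Assume \eqref{eq:strong} and $\lambda=0$.
\begin{enumerate}
\item[(i)] If $r<r_f$, there is $\delta>0$ such that $\|\hat a\|_\infty\le d^{-\delta}\|\hat a\|$ w.h.p. In the Gaussian model this holds for every $r$ satisfying \eqref{eq:strong}.
\item[(ii)] If $r\ge r_f$, the network satisfies $\|\hat a\|_\infty=d^{o_\Pp(1)}\|\hat a\|$.
\end{enumerate}
\end{result}

\section{Discussion of Main Results}

\subsection{Why the features freeze}

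Consider a sample with $r\kappa=t\sqrt{2\log d}$. The squared distance from its feature vector to $\one$ is roughly $\sum_i\exp(-2(r\kappa+w_i^\top x)^2)$, a partition function with one energy level per neuron. About $d^{1-\zeta^2/c}$ neurons have $w_i^\top x\approx-\zeta\sqrt{2\log d}$, and each of them contributes $d^{-4(t-\zeta)_+^2}$. This leads to
\begin{equation}\label{eq:I}
I_t(\zeta)=\frac{\zeta^2}{c}+4(t-\zeta)_+^2,\qquad\Lambda^g(t)=\min_{\zeta\in\R}I_t(\zeta),\qquad\Lambda(t)=\min_{\zeta\le\sqrt c}I_t(\zeta).
\end{equation}
The constrained minimizer is $\zeta_t=\sqrt c\,\min\{t/r_f,1\}$. The Gaussian model matches variances, so it computes the annealed value $\Lambda^g$. The network typically has no neuron with $\zeta>\sqrt c$, so it sees the quenched value $\Lambda$. For $t<r_f$ the sum is carried by about $d^{1-t^2/r_f^2}$ neurons, and at $r_f$ this exponent reaches zero. The most extreme training samples have $t\approx r$.

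This argument only explains the length of one row of $\Phi$. The main work is to show that a row carried by so few neurons keeps its length after projection off all other rows (Lemma~\ref{lem:dist}), and that all rows can be fitted together at the sum of their individual costs (Lemma~\ref{lem:seq}).

\subsection{Which learning rates freeze the features?}\label{sec:rates}

The condition $r>r_f$ reads $r^2-c>\frac12+\frac1{16c}$, and \eqref{eq:cr} gives
\[
r^2-c=\frac{\tilde\eta^2}{\beta^2}\Big(h_1^2h_1^{\star2}+(h_1^2-\check h_1^2)\frac{h_2^\star}{\alpha_0}\Big)-1 .
\]
For erf, $h_1^2-\check h_1^2=\frac4\pi(\frac23-\frac1{\sqrt5})>0$. Hence for every batch ratio $\alpha_0$ there is a unique finite learning rate above which $r>r_f$.

Take the erf sRF with $c=1$ and $v=\theta$, for which $r_f=\ell_f=5/4$. The choice $r=\sqrt3$ gives $\mu_0=\erf$, which is why a strongly regularized readout learns an erf target perfectly \cite{ba,cui}. For the same features and noisy labels, the ridgeless error has exponent $16-8\sqrt3\approx2.14$, whereas the Gaussian model predicts $1.4$.

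\subsection{Summary statistics need not concentrate}

The fixed-ridge equations of \cite{cui} describe deterministic summary statistics, among them $m=\one^\top\hat a/\sqrt p$. Nothing here contradicts them. At zero ridge, however, \eqref{eq:law} shows that $m$ can remain random in the limit: it is set by the noise on the most saturated samples. For $\xi=\pm\tau$, the limit of $\epsilon_g/A_d$ is $4\tau^2S_+S_-/(S_++S_-)$, where $S_\pm$ are independent positive $s$-stable variables. Gaussian equivalence thus outlasts concentration and ends at the freezing point.

\section*{Conclusion}

For strongly spiked, erf-like features in the overparametrized regime, we located the boundary beyond which the conditional Gaussian model gives the wrong exponents, and computed the correct ones. Our results do not cover $r^2\le c+1/4$, activations with other tails such as tanh, or non-uniform readout initializations. At positive ridge and for $r\ge r_f$ we obtain exponents only. Finding the limit law of the error in the frozen phase is a natural next step.

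\appendix

\section{Derivation of Result \ref{res:reg}}

In this appendix the samples are those of the first batch, and $X$ is the matrix of their inputs. Let $A,B$ be bounded functions of $\xi$ and of the projection of $x$ on a subspace $E$ of dimension at most three. Put $\hat A=n_0^{-1}\sum_\mu A_\mu x_\mu$, and likewise $\hat B$. Given all $(A_\mu,B_\mu)$, the coordinates of $(\hat A,\hat B)$ in $E^\perp$ are independent centered Gaussian pairs with cross-covariance $n_0^{-2}\sum_\mu A_\mu B_\mu$. Moment bounds for independent sums therefore give, in every $L^q$,
\begin{equation}\label{eq:AB}
P_E\hat A=\E[Ax]+O(d^{-1/2}),\qquad\hat A^\top\hat B=\E[Ax]^\top\E[Bx]+\frac{\E[AB]}{\alpha_0}+O(d^{-1/2}).
\end{equation}

Let $\check\sigma=\sigma'-h_1$ and $A_i=y\,\check\sigma(w_i^{(0)\top}x)$. Omit for now the output of the initial network. Row $i$ after the step is then
\[
\tilde w_i+\frac\eta ph_1\hat y,\qquad\tilde w_i=w_i^{(0)}+\frac\eta p\hat A_i .
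\]
The function $\check\sigma$ is even and has Gaussian mean zero. If $\theta,w_i^{(0)},w_j^{(0)}$ are orthonormal, it follows that
\[
\E[A_ix]=0,\qquad\E[A_iy]=\E[A_iA_j]=0,\qquad\E A_i^2=\check h_1^2h_2^\star .
\]
Since $\check\sigma$ is Lipschitz, these identities hold in general up to a constant times the overlaps of the three vectors, which are $O(d^{-1/2})$ in every $L^q$. Also $\E[yx]=h_1^\star\theta$. By \eqref{eq:AB}, the quantities
\[
\tilde w_i^\top\tilde w_j-c\delta_{ij},\qquad\tilde w_i^\top\hat y,\qquad\|\hat y\|^2-h_1^{\star2}-h_2^\star/\alpha_0,\qquad\theta^\top\hat y-h_1^\star
\]
are all $O(d^{-1/2})$ in every $L^q$. Take $v=\hat y/\|\hat y\|$. Markov's inequality and a union bound give the last three conditions of Definition~\ref{def} for $\tilde W$, with $d^{-0.45}$ in place of $d^{-2/5}$. They also give the limit of $v^\top\theta$.

The rows $\hat A_i$ form the matrix $n_0^{-1}\check\sigma(W^{(0)}X^\top)\diag(y)X$. We have $\|W^{(0)}\|_\op=O_\Pp(1)$ and $\|X\|_\op=O_\Pp(\sqrt d)$. Given $W^{(0)}$, the columns of $\check\sigma(W^{(0)}X^\top)$ are independent centered Lipschitz images of Gaussian vectors. They are thus sub-Gaussian, and the usual net argument bounds the operator norm by $O_\Pp(\sqrt d)$. Hence $\|\tilde W\|_\op=O_\Pp(1)$.

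Finally, the initial output $f_0(x)=p^{-1}\sum_i\sigma(w_i^{(0)\top}x)$ has mean zero. By the Gaussian Poincar\'e inequality its variance is at most $C\|W^{(0)}\|_\op^2/p$, so $\|f_0(X)\|=O_\Pp(1)$. Restoring it changes each row by at most $C\|X\|_\op\|f_0(X)\|/n_0=O_\Pp(d^{-1/2})$, uniformly in $i$. The same is true of replacing $(\eta/p)h_1\hat y$ by $rv$. Perturbations of this size preserve all four conditions. \qed

\section{Estimates for a Single Sample}

\subsection{Conventions}

By Result~\ref{res:reg} and conditioning on the first stage, it suffices to treat a deterministic sequence of regular matrices. We set $L=\log d$ and $\delta_0=1-\alpha/\beta$. Constants $C$ do not depend on $d$. The symbol $d^{-\infty}$ denotes a quantity smaller than every power of $d$, and ``w.o.p.'' means with probability $1-d^{-\infty}$. A bound on a random quantity with $o(1)$ in the exponent holds w.h.p.\ for every fixed positive slack. All estimates in this appendix are uniform in the deterministic objects involved.

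Multiplying $\varphi_\mu$ and $y_\mu$ by $\sgn(\kappa_\mu)$ changes neither the spectrum nor $\hat a$. We do so, and write $\kappa_\mu$ for $|\kappa_\mu|$. Given $\kappa$, a row of the network is then
\[
\varphi=\one-\psi(r\kappa+z),\qquad\psi=1-\sigma,\qquad z\sim\mathcal N(\kappa Wv,\Omega),\quad\Omega=W(I-vv^\top)W^\top,
\]
with $\psi$ acting entrywise. The Gaussian rows keep the form \eqref{eq:gauss}, since $\mu_0$ is odd and $\mu_1,\mu_2$ are even.

W.h.p.\ all $\kappa_\mu$ are at most $\sqrt{2L}$, and we work on this event. For fixed $u\in(0,1)$, the number of samples with $\kappa_\mu^2\ge2uL$ is $d^{1-u+o_\Pp(1)}$. We put
\[
t=r\kappa/\sqrt{2L}\in[0,r],\qquad e(\kappa)=d^{-\Lambda(t)},\qquad\tilde\varphi=\varphi-\mu_0(\kappa)\one .
\]
\emph{We treat the two models together.} For the Gaussian model, read $\Lambda^g,\Theta^g$ for $\Lambda,\Theta$.

\subsection{Gaussian vectors}

Call $z\sim\mathcal N(\rho,\Omega)$, in dimension at most $p$, \emph{admissible} if $\|\Omega\|_\op\le C$ and all entries of $\rho$ and $\Omega-cI$ are at most $d^{-3/8}$ in absolute value. The vector $z$ above is admissible for $\kappa\le L$. We use three facts.

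First, the density of $z_i$ is $1+O(d^{-1/3})$ times that of $\sqrt cZ$ on $[-L,L]$. For $f\ge0$ bounded by a fixed polynomial, it follows that
\begin{equation}\label{eq:marg}
\E f(z_i)=(1+O(d^{-1/3}))\,\E f(\sqrt cZ)+O(d^{-\infty}).
\end{equation}

Second, let $g(z)=(g_i(z_i))_i$. Let $\alpha_{k,i}$ be the coefficients of $g_i$ in the orthonormal Hermite basis of the law of $z_i$. Put $D_k=\diag(\alpha_{k,i})_i$ and $\omega_i=\sum_{k\ge3}\alpha_{k,i}^2$, and let $R$ be the correlation matrix of $z$. Mehler's formula, Schur's product bound and a row-sum bound give, respectively,
\begin{equation}\label{eq:mehler}
\mathrm{Cov}\,g(z)=\sum_{k\ge1}D_kR^{\circ k}D_k,\qquad\|R^{\circ k}\|_\op\le C,\qquad\|R^{\circ k}-I\|_\op\le Cd^{-1/8}\quad(k\ge3).
\end{equation}

Third, let $f\ge0$ be a $\mathsf K$-Lipschitz function of any Gaussian vector with covariance of bounded norm. Gaussian concentration and the Poincar\'e inequality \cite{blm} give
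\begin{equation}\label{eq:conc}
|f-(\E f^2)^{1/2}|\le\mathsf KL\qquad\text{w.o.p.}
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $z\sim\mathcal N(\rho,\Omega)$ be admissible and $|g_i|\le2$.
\begin{enumerate}
\item[(a)] If all $g_i$ equal $g$ and $\bar g=\E g(\sqrt cZ)$, then for every $b$,
\[
\E\big(b^\top(g(z)-\bar g\one)\big)^2\le C\|b\|^2\Big(1+\|\rho\|^2+\sum_i(\Omega_{ii}-c)^2\Big)\big(\E g(\sqrt cZ)^2+d^{-\infty}\big).
\]
\item[(b)] Let the $g_i$ be $\mathsf K$-Lipschitz and let $P$ be an orthogonal projection with $\sum_iP_{ii}\omega_i\ge\mathsf K^2L^3$. Then $\|P(\one-g(z))\|^2\ge\frac14\sum_iP_{ii}\omega_i$ w.o.p.
\item[(c)] Fix a set of indices, and let $N(U)$ count those with $z_i\in U$. If $U^+$ is the $1$-neighborhood of an interval $U$, then w.o.p.
\[
\sqrt{N(U)}\le\sqrt{\E N(U^+)}+L,\qquad\sqrt{N(U^+)}\ge\sqrt{\E N(U)}-L .
\]
This part only requires $\|\Omega\|_\op\le C$.
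\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variance is bounded by \eqref{eq:mehler} and \eqref{eq:marg}. For the mean, the $\chi^2$-divergence of $\mathcal N(\rho_i,\Omega_{ii})$ from $\mathcal N(0,c)$ is at most $C(\rho_i^2+(\Omega_{ii}-c)^2)$. By Cauchy--Schwarz, $(\E g(z_i)-\bar g)^2$ is at most this divergence times $\E g(\sqrt cZ)^2$. Sum over $i$.

(b) By \eqref{eq:mehler}, $\E\|P(\one-g(z))\|^2\ge\Tr(P\,\mathrm{Cov}\,g(z))\ge\frac12\sum_iP_{ii}\omega_i$. Apply \eqref{eq:conc}.

(c) Apply \eqref{eq:conc} to the $1$-Lipschitz function $\big(\sum_i(1-\dist(z_i,U))_+^2\big)^{1/2}$, which lies between $\sqrt{N(U)}$ and $\sqrt{N(U^+)}$.
\end{proof}

\subsection{One-dimensional integrals}

Assumption~\ref{ass}(i) and Laplace's method give, as $\kappa\to\infty$,
\[
V(\kappa)=\exp\Big(-(2+o(1))\frac{r^2\kappa^2}{1+4c}\Big).
\]
The squared Hermite coefficients of degree $0,1,2$ of $\psi(r\kappa+\sqrt cZ)$ are at most $\exp(-(2+o(1))r^2\kappa^2/(1+2c))$, which is $o(V)$. Let $\omega(\kappa)$ be the sum of the remaining squared coefficients. It is continuous, and positive because $\psi$ is not a polynomial. Hence, for $\kappa\ge0$,
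\begin{equation}\label{eq:omega}
V/C\le\omega\le\mu_2^2\le V,\qquad(1-\mu_0)^2+c\mu_1^2+\mu_2^2=V,\qquad\lim_{\kappa\to\infty}\omega/V=1 .
\end{equation}
Note that $\omega$ is the squared $L^2$ distance to quadratic polynomials, and the closest one has bounded coefficients. So \eqref{eq:marg} gives $\omega_i=(1+o(1))\omega(\kappa)$ for $g_i=\psi(r\kappa+\cdot)$ and $\kappa\le\sqrt{2L}$.

Uniformly in $\kappa\le\sqrt{2L}$, we have $V(\kappa)=d^{-\Lambda^g(t)+o(1)}$. Since $\psi(u)\le C_\varepsilon e^{-(1-\varepsilon)u_+^2}$ for every $\varepsilon>0$, we also have, for any interval $U$,
\begin{equation}\label{eq:laplace}
\E\big[\psi(r\kappa+\sqrt cZ)^2;\ -\sqrt cZ/\sqrt{2L}\in U\big]\le d^{-\inf_UI_t+o(1)} .
\end{equation}
Define the capped function $g_\zeta(z)=\psi(r\kappa+\max\{z,-\zeta\})$, and let $\zeta_{\max}=\sqrt{2cL}$. The region below $-\zeta_{\max}$ contributes at most $d^{-I_t(\sqrt c)+o(1)}$ to the second moment of $g_{\zeta_{\max}}$. By \eqref{eq:I} and \eqref{eq:laplace},
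\begin{equation}\label{eq:cap}
\E g_{\zeta_{\max}}(\sqrt cZ)^2\le d^{o(1)}e(\kappa).
\end{equation}

\subsection{Second moments and distances}

Define $t_0$ by $\Lambda^g(t_0)=1/2$, so that $t_0<\min\{r,r_f\}$. Call a row of the network \emph{mild} if $t\le t_0$ and \emph{saturated} otherwise. All rows of the Gaussian model are called mild. For mild rows $V=d^{o(1)}e$. Given $\varepsilon>0$ and a large constant $C$, set
\[
\begin{array}{llll}
\text{mild:}&S=\emptyset,&e^+=C(1+\kappa^2)V(\kappa),&e^-=V(\kappa)/C,\\[2pt]
\text{saturated:}&S=\{i:z_i<-\zeta_{\max}\},&e^+=d^{\varepsilon}e(\kappa),&e^-=d^{-\varepsilon}e(\kappa).
\end{array}
\]

\begin{lemma}\label{lem:mom}
Condition on $\kappa$, with $\kappa\le L$ in (a) and $\kappa\le\sqrt{2L}$ in (b) and (c).
\begin{enumerate}
\item[(a)] $\E(b^\top\tilde\varphi)^2\le C(1+\kappa^2)(V(\kappa)+d^{-\infty})\|b\|^2$ for all $b$.
\item[(b)] $\Pp(S=\emptyset)\to1$, $|S|\le d^{o(1)}$ w.o.p., and $\E[\|\one-\varphi\|^2;S=\emptyset]\le d^{o(1)}p\,e(\kappa)$.
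\item[(c)] W.o.p.\ the pair $(S,z_S)$ is such that $\E[(b^\top\varphi)^2\mid S,z_S]\le e^+\|b\|^2$ for all $b\perp\one$ vanishing on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:gauss}(a) for the network, and follows from \eqref{eq:omega} for the Gaussian model. For mild rows it implies (c), while (b) follows from \eqref{eq:marg} or \eqref{eq:omega}.

Consider a saturated row. By \eqref{eq:marg}, $\E|S|=O(L^{-1/2})$, and the expected number of coordinates below $1-\zeta_{\max}$ is $d^{o(1)}$. Lemma~\ref{lem:gauss}(c) and \eqref{eq:cap} now give (b).

For (c) we may assume $|S|\le d^{o(1)}$ and $\|z_S\|_\infty\le L$. Then $\|\Omega_{SS}^{-1}\|_\op\le2/c$. Given $(S,z_S)$, the vector $z_{S^c}$ has law $\mathcal N(\rho',\Omega')$ conditioned on all its coordinates being at least $-\zeta_{\max}$. With $\rho=\kappa Wv$,
\[
\rho'=\rho_{S^c}+\Omega_{S^cS}\Omega_{SS}^{-1}(z_S-\rho_S),\qquad\Omega'=\Omega_{S^cS^c}-\Omega_{S^cS}\Omega_{SS}^{-1}\Omega_{SS^c}.
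\]
The corrections to the entries of the mean and covariance are at most $d^{-2/5+o(1)}$ and $d^{-4/5+o(1)}$. Thus $\mathcal N(\rho',\Omega')$ is admissible and $\sum_i(\Omega'_{ii}-c)^2\le C$. The bound on $\|\Omega\|_\op$ gives $\|\rho'\|\le d^{o(1)}$.

By \eqref{eq:marg} the conditioning event has probability $1-o(1)$. On it, $b^\top\varphi=-b_{S^c}^\top g_{\zeta_{\max}}(z_{S^c})$. Drop the conditioning at the cost of a factor $2$, and apply Lemma~\ref{lem:gauss}(a) with \eqref{eq:cap}.
\end{proof}

We write $\R^S\subset\R^p$ for the coordinate subspace indexed by $S$.

\begin{lemma}[Distance to a subspace]\label{lem:dist}
Condition on $\kappa\le\sqrt{2L}$. For any fixed subspace $H\subset\R^p$ of codimension at least $\delta_0p/2$,
\[
\dist(\varphi,H+\R^S)^2\ge p\,e^-\qquad\text{w.o.p.}
\]
\end{lemma}

\begin{proof}
Let $P$ project on $H^\perp$. In the Gaussian model, condition on $x$ and apply \eqref{eq:conc} to $\|P\varphi^g\|$. It is $\mu_2$-Lipschitz in $G$, with second moment at least $\mu_2^2\Tr P$, and \eqref{eq:omega} concludes. For a mild row of the network, $\sum_iP_{ii}\omega_i\ge pV/C\ge d^{1/3}$, so Lemma~\ref{lem:gauss}(b) applies.

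For a saturated row, we first reveal which neurons are least saturated, and keep a little randomness in reserve. Fix a small $\varepsilon'>0$ and put
\[
\zeta=(1-\varepsilon')\zeta_t\sqrt{2L},\qquad N=p\,\Pp(\sqrt cZ\le-\zeta-1),\qquad Y=e^{-2(r\kappa-\zeta)^2}.
\]
Since $t\ge t_0$, both $\zeta$ and $r\kappa-\zeta$ are of order $\sqrt L$. For large $d$ we have $\zeta+4<\zeta_{\max}$ and
\begin{equation}\label{eq:NY}
N\ge d^{\varepsilon'},\qquad NY=d^{1-I_t((1-\varepsilon')\zeta_t)+o(1)}\ge d^{1-\Lambda(t)-C\varepsilon'}.
\end{equation}
Write $z=z'+z''/L$, where $z'\sim\mathcal N(\kappa Wv,(1-L^{-2})\Omega)$ and $z''\sim\mathcal N(0,\Omega)$ are independent.

\emph{Step 1: revealing $z'$.} At least $\delta_0p/4$ indices satisfy $P_{ii}\ge\delta_0/4$. Let
\[
J=\{i:\ P_{ii}\ge\delta_0/4,\ z_i'\in[-\zeta-3,-\zeta]\},\qquad S'=\{i:\ z_i'<-\zeta-3\}.
\]
At points of order $\sqrt L$, the tail probabilities of $z_i'$ are $1+o(1)$ times those of $\sqrt cZ$. Also, $\Pp(\sqrt cZ\le-\zeta-2)=o(N/p)$ because $\zeta\to\infty$. Apply Lemma~\ref{lem:gauss}(c) with $U=[-\zeta-2,-\zeta-1]$ and with $U=(-\infty,-\zeta-3)$. It gives $|J|\ge N/C$ and $|S'|=o(N)$ w.o.p.

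Let $P'$ project on $(H+\R^{S'})^\perp$. Then $P-P'$ is a projection of rank at most $|S'|$, so
\begin{equation}\label{eq:trace}
\sum_{i\in J}P'_{ii}\ge\delta_0|J|/4-|S'|\ge N/C .
\end{equation}

\emph{Step 2: using $z''$.} Condition on $z'$ and set $g_i(z_i'')=g_{\zeta+4}(z_i'+z_i''/L)$. W.o.p.\ $\|z''\|_\infty\le L$. In that case $S\subset S'$ and $\varphi_i=1-g_i(z_i'')$ for $i\notin S'$, whence
\[
\dist(\varphi,H+\R^S)\ge\|P'(\one-g(z''))\| .
\]
By the assumption on $\sigma'$, all $g_i$ are $\mathsf K$-Lipschitz with $\mathsf K^2\le d^{o(1)}Y$.

For $i\in J$ the cap is active with probability $d^{-\infty}$. Gaussian integration by parts then gives
\[
|\alpha_{3,i}|=\frac{\Omega_{ii}^{3/2}}{\sqrt6\,L^3}\,\big|\E\sigma'''(r\kappa+z_i'+z_i''/L)\big|+O(d^{-\infty})\ge d^{-o(1)}\sqrt Y,
\]
because the argument of $\sigma'''$ is within $4$ of $r\kappa-\zeta$ w.o.p. Together with \eqref{eq:trace} and \eqref{eq:NY}, this yields $\sum_iP'_{ii}\omega_i\ge d^{-o(1)}NY\ge\mathsf K^2L^3$. Lemma~\ref{lem:gauss}(b) bounds the squared distance below by $d^{-o(1)}NY$. Take $\varepsilon'$ small compared with $\varepsilon$ and use \eqref{eq:NY}.
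\end{proof}

Let $S_\mu$ be the set $S$ of sample $\mu$, and put $H_0=\spn(\one)+\sum_\mu\R^{S_\mu}$. There are at most $d^{1-t_0^2/r^2+o(1)}$ saturated rows, so $\sum_\mu|S_\mu|=o(d)$ w.h.p. For each $\mu$, apply Lemma~\ref{lem:dist} to the span of $\one$ and of all $\varphi_{\mu'}$ and $\R^{S_{\mu'}}$ with $\mu'\ne\mu$. This subspace is independent of sample $\mu$. A union bound shows that w.h.p.
\begin{equation}\label{eq:alldist}
\dist\big(\varphi_\mu,\ H_0+\spn\{\varphi_{\mu'}:\mu'\ne\mu\}\big)^2\ge p\,e_\mu^-\qquad\text{for all }\mu .
\end{equation}
In particular $\one,\varphi_1,\dots,\varphi_n$ are linearly independent w.h.p.

\section{Derivation of Result \ref{res:spec}}

The derivative of $u\mapsto\Lambda(r\sqrt u)$ is at least $1/s>1$, so $\Lambda(r\sqrt u)-u$ is strictly increasing. The maximum in \eqref{eq:Theta} is therefore attained at
\[
u_\ell=\max\{u\le1:\Lambda(r\sqrt u)\le\ell\},
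\]
which gives the explicit formula. The density of $\kappa$ at $\sqrt{2uL}$ is at most $d^{-u}$. Integrating over $[0,\sqrt{2L}]$ and using Markov's inequality, we get for $\lambda=d^{-\ell}$
\begin{equation}\label{eq:sum}
\frac1p\sum_\mu\frac1{e(\kappa_\mu)+\lambda}\le d^{\Theta(\ell)+o(1)} .
\end{equation}

\paragraph{Lower bound.} By the Schur complement formula and \eqref{eq:alldist},
\[
\frac1{[(K+\lambda)^{-1}]_{\mu\mu}}=\min_{w:\,w_\mu=1}\Big(\frac{\|\Phi^\top w\|^2}{p}+\lambda\|w\|^2\Big)\ge e_\mu^-+\lambda .
\]
As $\varepsilon$ is arbitrary, \eqref{eq:sum} implies
\[
\#\{k:\nu_k\le\lambda\}\le2\lambda\Tr(K+\lambda)^{-1}\le d^{1-\ell+\Theta(\ell)+o(1)} .
\]
Take a finite $\ell>\Lambda(r\sqrt u)$. If $\ell\le\Lambda(r)$, the exponent is $1-u_\ell<1-u$. Otherwise it is $\Lambda(r)-\ell<0$. In both cases $\nu_j>d^{-\ell}$ w.h.p.

\paragraph{Upper bound.} Fix $0<u'<u$. By Lemma~\ref{lem:mom}(b), there are $N=d^{1-u'+o_\Pp(1)}$ rows with $\kappa_\mu^2\ge2u'L$ and $S_\mu=\emptyset$. Let $\Psi$ have the corresponding rows $\one-\varphi_\mu$. The same lemma and Markov's inequality give
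\[
\Tr(\Psi\Psi^\top/p)\le Nd^{-\Lambda(r\sqrt{u'})+o(1)} .
\]
At least half of the eigenvalues of $\Psi\Psi^\top/p$ are thus at most $d^{-\Lambda(r\sqrt{u'})+o(1)}$. If $w$ is supported on these rows and $\sum_\mu w_\mu=0$, then $\Phi^\top w=-\Psi^\top w$. By the Courant--Fischer principle, $K$ has at least $N/2-1\ge j$ eigenvalues obeying the same bound. Let $u'\uparrow u$. \qed

\section{Derivation of Result \ref{res:risk}}

Write $\hat b=\hat a/\sqrt p$ and $\hat m=\one^\top\hat b$. The predictor is $\hat b^\top\varphi$, and $\hat b$ minimizes $\|b\|^2+\|y-\Phi b\|^2/(\lambda p)$. For $\lambda=0$, a penalty of this form is read as an interpolation constraint.

\subsection{Reduction to the norm of the readout}

Let $\Sigma=\E\tilde\varphi\tilde\varphi^\top$. Lemma~\ref{lem:mom}(a) gives $\|\Sigma\|_\op\le C$, since $\kappa>L$ contributes $d^{-\infty}$. By \eqref{eq:mehler} and \eqref{eq:omega}, $\mathrm{Cov}(\varphi\mid\kappa)\succeq I/C$ for $\kappa\le1$, so $\Sigma\succeq I/C$. The predictor equals $\hat m\mu_0(\kappa)+\hat b^\top\tilde\varphi$, and therefore
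\begin{equation}\label{eq:err}
\sqrt{\epsilon_g}=(\hat b^\top\Sigma\hat b)^{1/2}+O(1+|\hat m|),\qquad\sqrt{\epsilon_g}\ge\|\hat b\|/C-C .
\end{equation}
The second bound uses only the conditional variance of the predictor given $\kappa$.

To control $\hat m$, average the fitted values against $\mu_0(\kappa_\mu)$. Since $\|\Phi\hat b\|\le\|y\|\le C\sqrt n$,
\[
\hat m\cdot\frac1n\sum_\mu\mu_0(\kappa_\mu)^2=O(1)-\hat b^\top\Big(\frac1n\sum_\mu\mu_0(\kappa_\mu)\tilde\varphi_\mu\Big).
\]
The average on the left has a positive limit. The vector on the right has expected squared norm at most $\|\Sigma\|_\op+\Tr\Sigma/n\le C$. Hence $|\hat m|\le O_\Pp(1)(1+\|\hat b\|)$. As $\Theta(\ell)>0$, it remains to prove that $\|\hat b\|^2=d^{\Theta(\ell)+o_\Pp(1)}$.

\subsection{Upper bound}

Let $\mathcal G$ be generated by $(\kappa_\mu,S_\mu,(z_\mu)_{S_\mu})_{\mu\le n}$. The samples are independent given $\mathcal G$.

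\begin{lemma}[Fitting the samples one at a time]\label{lem:seq}
Let $\mathcal I\subset[n]$ be determined by the $\kappa_\mu$. Let $h_\mu$ be a function of sample $\mu$ with $\E[h_\mu^2\mid\mathcal G]\le C$. For any deterministic sequence $\lambda\ge0$,
\[
\min_{b\perp\one}\Big(\|b\|^2+\frac1{\lambda p}\sum_{\mu\in\mathcal I}(h_\mu-b^\top\varphi_\mu)^2\Big)\le\frac{d^{o(1)}}p\sum_{\mu\in\mathcal I}\frac1{e(\kappa_\mu)+\lambda}.
\]
\end{lemma}

\begin{proof}
Relabel $\mathcal I$ as $1,2,\dots$ and restrict the minimum to $b\perp H_0$, which discards every neuron that belongs to some $S_\mu$. Let $J_k$ and $b_k$ be the value and the minimizer with only the first $k$ samples, so $J_0=0$. Put $H_k=H_0+\spn(\varphi_1,\dots,\varphi_k)$, and note that $b_k\in H_k$.

Let $q_k$ be the projection of $\varphi_k$ on $H_{k-1}^\perp$. It is orthogonal to $b_{k-1}$, and adding a multiple of it to $b_{k-1}$ leaves the earlier residuals unchanged. Optimizing that multiple gives
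\[
J_k\le J_{k-1}+\frac{(h_k-b_{k-1}^\top\varphi_k)^2}{\|q_k\|^2+\lambda p}.
\]
Let $E_k$ be the event that $\|q_\mu\|^2\ge pe_\mu^-$ for all $\mu\le k$. Given $\mathcal G$, both $E_{k-1}$ and $b_{k-1}$ are independent of sample $k$. Moreover $\|b_{k-1}\|^2\le J_{k-1}$. Work on the $\mathcal G$-measurable event where Lemma~\ref{lem:mom}(c) holds for every sample. Then $X_k=\E[J_k;E_k\mid\mathcal G]$ satisfies
\[
X_k\le\Big(1+\frac{2e_k^+}{pe_k^-}\Big)X_{k-1}+\frac{C}{p(e_k^-+\lambda)} .
\]
If $2\varepsilon<t_0^2/r^2$, then w.h.p.
\[
\sum_k\frac{e_k^+}{pe_k^-}\le\frac Cp\sum_\mu(1+\kappa_\mu^2)+d^{2\varepsilon-t_0^2/r^2+o(1)}\le C .
\]
Iterating gives $X_{|\mathcal I|}\le Cp^{-1}\sum_k(e_k^-+\lambda)^{-1}$. By \eqref{eq:alldist}, $E_{|\mathcal I|}$ holds w.h.p. Markov's inequality concludes, since $\varepsilon$ is arbitrary.
\end{proof}

Taking $\mathcal I=[n]$ and $h=y$, and using \eqref{eq:sum}, we obtain $\|\hat b\|^2\le d^{\Theta(\ell)+o(1)}$.

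\subsection{Lower bound}

We have $\|\hat b\|^2=p^{-1}y^\top K(K+\lambda)^{-2}y$. Fix $0<u<u'<u_\ell$. Let $\Pi$ project on the eigenvectors of $K$ with index between $d^{1-u'}$ and $d^{1-u}$, so its rank is $N\sim d^{1-u}$. By Result~\ref{res:spec}, the corresponding eigenvalues lie between $\lambda$ and $d^{-\Lambda(r\sqrt u)+o(1)}$. Thus
\[
\|\hat b\|^2\ge d^{-1+\Lambda(r\sqrt u)-o(1)}\|\Pi y\|^2 .
\]
Condition on the inputs and the features, and let $y^0$ be the noiseless labels. Then $\|\Pi y\|^2$ has mean $\|\Pi y^0\|^2+\tau^2N$ and variance at most $C(\|\Pi y^0\|^2+N)$. By Chebyshev's inequality it exceeds $\tau^2N/2$ w.h.p. Therefore $\|\hat b\|^2\ge d^{\Lambda(r\sqrt u)-u-o(1)}$, and we let $u\uparrow u_\ell$.

\subsection{Comparison of the exponents}

If $r\le r_f$ or $\ell\le\ell_f$, then \eqref{eq:Theta} gives $\Theta=\Theta^g$. Suppose that $r>r_f$ and $\ell>\ell_f$, and recall that $\Lambda>\Lambda^g$ on $(r_f,\infty)$. If $\ell\le\Lambda^g(r)$, then $u_\ell<u_\ell^g$, so $\Theta=\ell-u_\ell>\Theta^g$. If $\ell>\Lambda^g(r)$, then $\Theta\ge\min\{\Lambda(r),\ell\}-1>\Lambda^g(r)-1=\Theta^g$. \qed

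\section{Derivation of Result \ref{res:equiv}}\label{app:equiv}

Here $\lambda=0$. In Sections~\ref{app:orth} and~\ref{app:interp}, the condition $r<r_f$ is used only for the network. In both models $e=d^{o(1)}V$, and $\Theta:=\Theta(\infty)=1/s-1$.

Fix a small $\varepsilon>0$ and let $T=\{\mu:\kappa_\mu^2\ge2(1-\varepsilon)L\}$, so that $|T|=d^{\varepsilon+o_\Pp(1)}$. Let $P$ project on the orthogonal complement of $\one$ and of the rows outside $T$. By \eqref{eq:alldist}, $\Tr P/p\to\delta_0$. For $\mu\in T$, put
\[
\chi_\mu=\frac{\varphi_\mu-\one}{\sqrt{pV(\kappa_\mu)}} .
\]

\subsection{The extreme rows are almost orthonormal}\label{app:orth}

\begin{lemma}\label{lem:orth}
There is $\delta_1>0$ such that the following holds for all small $\varepsilon$. Let $B\succeq0$ be determined by the $\kappa_\mu$ and the samples outside $T$, with $\|B\|_\op\le C$ and $B\one=0$. Then
\[
\Big\|(\chi_\mu^\top B\chi_{\mu'})_{\mu,\mu'\in T}-\frac{\Tr B}pI\Big\|_\op=o_\Pp(1),\qquad\max_{\mu\in T}\|P\chi_\mu\|_\infty\le d^{-\delta_1}\ \text{w.h.p.}
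\]
\end{lemma}

\begin{proof}
Condition on the $\kappa_\mu$ and the samples outside $T$. For $\mu\ne\mu'$ we have $B\chi_{\mu'}\perp\one$, so Lemma~\ref{lem:mom}(a) gives $\E(\chi_\mu^\top B\chi_{\mu'})^2\le CL/p$. The off-diagonal part thus has expected squared Frobenius norm at most $CL|T|^2/p\to0$.

For the network, replace $\psi(r\kappa_\mu+\cdot)$ by $g_\zeta$ with $\zeta=(1+2\varepsilon)\zeta_{\max}$. A given row changes with probability at most $d^{-4\varepsilon+o(1)}$, so w.h.p.\ no row of $T$ changes. On $T$ we have $t=r-O(\varepsilon)$. Put
\[
\Delta=I_r(\sqrt c)-\Lambda^g(r)=(1+4c)(1-r/r_f)^2>0 .
\]
The capped $\chi_\mu$ is $\mathsf K$-Lipschitz in $z$, with
\[
\mathsf K^2\le\frac{d^{-4(r-\sqrt c)^2+O(\varepsilon)}}{pV(\kappa_\mu)}\le d^{-\Delta+O(\varepsilon)} .
\]
Since $t<r_f$, the function $I_t$ increases on $[\sqrt c,\infty)$. By \eqref{eq:laplace}, the squared $L^2$ distance between the capped and uncapped functions is at most $d^{-I_t(\sqrt c)+o(1)}=o(V)$. By \eqref{eq:marg} and \eqref{eq:omega}, the capped function then has $\omega_i=(1+o(1))V$, and its squared coefficients of degree at most two are $o(V)$. Hence \eqref{eq:mehler} gives
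\[
\E\|B^{1/2}\chi_\mu\|^2=\Tr B/p+o(1).
\]
In the Gaussian model the same identity follows from \eqref{eq:omega}, and $\mathsf K^2\le C/p$. In both cases \eqref{eq:conc} controls all the diagonal entries.

Finally, each row of $P$ is orthogonal to $\one$ and has norm at most one. By Lemma~\ref{lem:gauss}(a) or Lemma~\ref{lem:mom}(a), $|(P\chi_\mu)_i|$ has second moment at most $CL/p$. It is $\mathsf K$-Lipschitz, so \eqref{eq:conc} and a union bound give the second claim.
\end{proof}

\subsection{The interpolator}\label{app:interp}

Let $\bar\varphi_\mu=\one^\top\varphi_\mu/p$. The least-norm interpolator with $\one^\top b=m$ is the orthogonal sum
\[
b(m)=\frac mp\one+b_0(m)+b_1(m).
\]
Here $b_0(m)$ is the least-norm vector of $\one^\perp$ that fits $y_\mu-m\bar\varphi_\mu$ outside $T$. The vector $b_1(m)=\sum_{\mu\in T}w_\mu P\chi_\mu$ fits the remaining residuals $y_\mu-m\bar\varphi_\mu-b_0(m)^\top\varphi_\mu$ on $T$. Both are affine in $m$, so the bounds below are uniform in $m$.

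The computation leading to \eqref{eq:sum} gives
\begin{equation}\label{eq:outside}
\frac1p\sum_{\mu\notin T}\frac1{V(\kappa_\mu)}\le d^{(1-\varepsilon)\Theta+o(1)} .
\end{equation}
Apply Lemma~\ref{lem:seq} outside $T$, once with $h=y$ and once with $h=\bar\varphi$. It yields
\begin{equation}\label{eq:b0}
\|b_0(m)\|^2\le(1+m^2)\,d^{(1-\varepsilon)\Theta+o(1)} .
\end{equation}
On $T$ we have $V(\kappa_\mu)\le d^{-(1-\varepsilon)/s+o(1)}$ and $\E[(1-\bar\varphi_\mu)^2\mid\kappa_\mu]\le CV(\kappa_\mu)$. Given the $\kappa_\mu$, the rows in $T$ are independent of $b_0$. Lemma~\ref{lem:mom}(a), \eqref{eq:b0} and Markov's inequality show that
\[
\sum_{\mu\in T}\big[(b_0(m)^\top\varphi_\mu)^2+m^2(1-\bar\varphi_\mu)^2\big]\le(1+m^2)\,d^{-1+2\varepsilon+o(1)} .
\]
For small $\varepsilon$, every residual on $T$ is therefore $y_\mu-m+O((1+|m|)d^{-1/3})$.

We also need a lower bound on $M$. Given the inputs, the difference of two labels is bounded and has variance $2\tau^2$. It thus exceeds $\tau$ in absolute value with probability at least $1/C$. For each $\varepsilon'>0$, w.h.p.\ some such pair has both $\kappa^2\ge2(1-\varepsilon')L$. Keeping only these two terms,
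\begin{equation}\label{eq:Mlow}
M(m)\ge(1+m^2)\,d^{\Theta-o(1)}\qquad\text{for all }m .
\end{equation}

By Lemma~\ref{lem:orth} with $B=P$, the quantity $\|b_1(m)\|^2$ is $(1+o_\Pp(1))/\delta_0$ times the sum over $T$ of the squared residuals divided by $pV(\kappa_\mu)$. By \eqref{eq:sum} and \eqref{eq:outside}--\eqref{eq:Mlow}, the errors in the residuals and the terms of $M$ outside $T$ are negligible. Uniformly in $m$,
\begin{equation}\label{eq:bm}
\|b(m)\|^2=(1+o_\Pp(1))\frac{M(m)}{\delta_0},\qquad\|b(m)-b_1(m)\|\le d^{-\varepsilon\Theta/3}\|b(m)\| .
\end{equation}

Now $\hat b=b(\hat m)$, where $\hat m$ minimizes $\|b(m)\|$. Write $M(m)=M(m_*)+M_2(m-m_*)^2$, with $m_*$ the minimizer of $M$. The labels are bounded, so $|m_*|\le C$ and $M(m_*)\le CM_2$. Thus \eqref{eq:bm} gives $\hat m=m_*+o_\Pp(1)$. Combining \eqref{eq:err}, \eqref{eq:bm} and Lemma~\ref{lem:orth} with $B=P\Sigma P$, we obtain
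\begin{equation}\label{eq:pref}
\epsilon_g=(1+o_\Pp(1))\,\frac{\Tr(P\Sigma)}{p\,\delta_0^2}\,M(m_*).
\end{equation}

\subsection{The prefactor is the same in both models}

For $\kappa$ in a bounded interval, both models satisfy
\begin{equation}\label{eq:cov}
\big\|\E[\tilde\varphi\tilde\varphi^\top\mid\kappa]-\mu_1^2\Omega-\mu_2^2I\big\|_F=o(\sqrt p).
\end{equation}
Indeed, the conditional mean of $\tilde\varphi$ has bounded norm, which settles the Gaussian model. For the network, use \eqref{eq:mehler}. The term $k=1$ is $\mu_1^2\Omega+o(1)$ in operator norm. The terms $k\ge2$ sum to a matrix with diagonal entries $\mu_2^2+o(1)$ and off-diagonal entries $O(d^{-3/4})$. Integrating \eqref{eq:cov}, with Lemma~\ref{lem:mom}(a) for large $\kappa$, gives $\|\Sigma-\Sigma^g\|_F=o(\sqrt p)$.

Let $Q$ project on the orthogonal complement of $\one$ and of all the rows. Since $|T|=o(p)$, in either model we may replace $\Tr(P\Sigma)$ in \eqref{eq:pref} by $\Tr(Q\Sigma^g)$. Changing one row changes this trace by at most $C$. By the Efron--Stein inequality, $\Tr(Q\Sigma^g)/p$ concentrates around its mean.

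To compare the two means, replace the network rows by Gaussian rows one at a time. Let $Q'$ be the projection built without the current row $\varphi$. Then
\[
\Tr(Q\Sigma^g)=\Tr(Q'\Sigma^g)-\frac{\varphi^\top Q'\Sigma^gQ'\varphi}{\varphi^\top Q'\varphi},
\]
where the fraction lies in $[0,C]$ and is read as $0$ if $Q'\varphi=0$.

Fix $A$ and suppose $\kappa\le A$. By \eqref{eq:conc} and \eqref{eq:cov}, the numerator and denominator, divided by $p$, are within $o_\Pp(1)$ of values that are common to the two models, uniformly in $Q'$. The value for the denominator is at least $\mu_2^2\delta_0-o(1)$. One replacement therefore changes the expected trace by at most $o(1)+C\Pp(|Z|>A)$. Sum over the rows, divide by $p$, and let $d\to\infty$ and then $A\to\infty$. This proves the first part of Result~\ref{res:equiv}, with
\[
\mathcal C_d=\frac{\E\Tr(Q^g\Sigma^g)}{p\,\delta_0^2}\in[1/C,C].
\]

\subsection{The limit law}

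For erf, $\psi(u)\sim e^{-u^2}/(\sqrt\pi u)$, and completing the square gives
\[
V(\kappa)\sim\frac{(1+4c)^{3/2}}{\pi r^2\kappa^2}\,e^{-\kappa^2/(2s)} .
\]
The function $V$ is decreasing on $[0,\infty)$, so $1/V(|Z|)$ has a regularly varying tail of index $s\in(0,1)$. The order of $A_d$ follows from $e^{k_n^2/2}\asymp d/\sqrt L$.

We use the following classical fact \cite{lepage}. Take $n$ i.i.d.\ positive variables with such a tail, sort them in decreasing order, and divide by their upper $1/n$-quantile. The resulting sequence converges in law, in $\ell^1$, to $(\Gamma_j^{-1/s})_{j\ge1}$. We apply it to the variables $1/V(\kappa_\mu)$.

On $T$, the component of $\theta^\top x_\mu$ that is independent of $\kappa_\mu$ is at most $2\sqrt{\varepsilon L}$ in absolute value w.h.p. Since $v^\top\theta$ has a positive limit, for small $\varepsilon$ the sign-adjusted labels on $T$ equal $\sigma_\infty+\xi_\mu+o(1)$, uniformly. Here the sign-adjusted noises $\xi_\mu$ are i.i.d.\ copies of $\xi$, independent of the inputs. The samples outside $T$ are negligible by \eqref{eq:outside}.

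Hence the three coefficients of the quadratic $pV(k_n)M(m)$ converge jointly in law to those of
\[
\sum_j\Gamma_j^{-1/s}(\sigma_\infty+\xi_j-m)^2 .
\]
Its minimum and minimizer converge as well. With $\hat m=m_*+o_\Pp(1)$, this is \eqref{eq:law}. \qed

\section{Derivation of Result \ref{res:loc}}

\paragraph{Part (i).} We use the notation of Appendix~\ref{app:equiv}. By Lemma~\ref{lem:orth}, the coefficients of $b_1(\hat m)$ satisfy $\|w\|\le C\|b_1(\hat m)\|$, and
\[
\|b_1(\hat m)\|_\infty\le|T|^{1/2}\|w\|\,d^{-\delta_1}\le d^{\varepsilon-\delta_1}\|\hat b\| .
\]
Take $\varepsilon<\delta_1$ and add the second bound in \eqref{eq:bm}. For the Gaussian model, neither bound required $r<r_f$.

\paragraph{Part (ii).} Now $\Theta:=\Theta(\infty)=4(r-\sqrt c)^2$, and $I_r$ is strictly decreasing on $(-\infty,\sqrt c]$. Fix $\delta\in(0,1)$ and put $\Delta_\delta=I_r((1-\delta)\sqrt c)-\Lambda(r)>0$.

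Consider a row with $\kappa^2\ge2(1-\varepsilon)L$, where $\varepsilon$ is small. Split $\one-\varphi=\psi^{(1)}+\psi^{(2)}$, where $\psi^{(1)}$ keeps the coordinates with $z_i<-(1-\delta)\zeta_{\max}$. Their expected number is at most $d^{2\delta}$. When $S=\emptyset$, each of them is at most $d^{-\Theta/2+O(\varepsilon)}$. For $\psi^{(2)}$ we use \eqref{eq:marg} and \eqref{eq:laplace}. By Markov's inequality and Lemma~\ref{lem:mom}(b), with probability $1-o(1)$ the row satisfies
\[
\|\psi^{(1)}\|_1\le d^{-\Theta/2+2\delta+C\varepsilon},\qquad\|\psi^{(2)}\|\le d^{-\Theta/2-\Delta_\delta/2+C\varepsilon}.
\]

The number of such rows tends to infinity, and the noise is independent of the inputs. As in the proof of \eqref{eq:Mlow}, w.h.p.\ two of them have $|y_\mu-y_{\mu'}|\ge\tau$. The readout interpolates both, so
\[
\tau\le|\hat b^\top(\varphi_\mu-\varphi_{\mu'})|\le2\|\hat b\|_\infty\,d^{-\Theta/2+2\delta+C\varepsilon}+2\|\hat b\|\,d^{-\Theta/2-\Delta_\delta/2+C\varepsilon}.
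\]
By Result~\ref{res:risk}, $\|\hat b\|=d^{\Theta/2+o_\Pp(1)}$. The last term therefore tends to zero once $C\varepsilon<\Delta_\delta/2$. It follows that $\|\hat b\|_\infty\ge d^{-2\delta-C\varepsilon-o(1)}\|\hat b\|$. Let $\varepsilon\to0$ and then $\delta\to0$. \qed

\end{document}
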